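\documentclass[twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\title{On the exact threshold for the efficient and stable recovery of the sparsest overcomplete representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Ab}{{\bf A}}
\newcommand{\Bb}{{\bf B}}
\newcommand{\Gb}{{\bf G}}
\newcommand{\Ib}{{\bf I}}
\newcommand{\xb}{{\bf x}}
\newcommand{\nb}{{\bf n}}
\newcommand{\hb}{{\bf h}}
\newcommand{\ub}{{\bf u}}
\newcommand{\zb}{{\bf z}}
\newcommand{\oneb}{{\bf 1}}
\newcommand{\sbb}{{\bf s}}
\newcommand{\hsbb}{{\bf \hat s}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\spark}{\mbox{\sl spark}}
\newcommand{\sm}[1]{\sigma_{\min}^{(#1)}}
\newcommand{\nz}[1]{\|#1\|_0}
\newcommand{\no}[1]{\|#1\|_1}
\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
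\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a signal is a combination of $k\ge2$ atoms of an overcomplete dictionary with unit-norm atoms, and that every $2k$ atoms have smallest singular value at least $\sigma$. Babaie-Zadeh and Jutten showed that $\ell^0$ minimization then recovers the coefficients with a noise amplification of order $1/\sigma$. It is therefore stable in the whole uniqueness range. It is natural to ask how much of this guarantee a fast algorithm can offer.

In this paper, we show that the answer changes sharply at $\sigma=1/\sqrt2$. Above this value, $\ell^1$ minimization recovers the coefficients stably. For every constant $\sigma$ below it, and assuming the randomized Exponential Time Hypothesis, no polynomial-time algorithm recovers them for all such dictionaries, {\em even without noise}. No such algorithm can even improve on the all-zero estimate by a constant factor. Under the same hypothesis, for fixed $1/\sqrt2<\sigma<1$ and large $k$, the best noise amplification that can be guaranteed in polynomial time is $1/\sqrt{2\sigma^2-1}$. This is exact if the $\ell^1$ norm of the coefficients is known, and holds within a factor of two otherwise. If $\sigma$ refers to $tk$ atoms, for an integer $t\ge2$, the threshold is $1/\sqrt t$. Hence, {\em for worst-case guarantees expressed by these singular values, $\ell^1$ minimization has the best threshold among all polynomial-time algorithms}.
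\end{abstract}

\begin{IEEEkeywords}
Sparse decomposition, stable recovery, restricted singular values, Basis Pursuit, computational hardness, Exponential Time Hypothesis.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{onsider} a real $n\times m$ matrix $\Ab$ with $m>n$, called the dictionary. Its columns, the atoms, have unit $\ell^2$ norm throughout this paper. We observe
\begin{equation}\label{eq:model}
\xb=\Ab\sbb_0+\nb,\qquad \nz{\sbb_0}\le k,\qquad \nt{\nb}\le\eps,
\end{equation}
where $\nz{\cdot}$ counts non-zero entries, and we wish to estimate $\sbb_0$. This model underlies atomic decomposition, compressed sensing and sparse regression.

Babaie-Zadeh and Jutten~\cite{BJ10} organize the subject around three requirements: the sparse solution should be unique, it should be stable against noise, and a practical algorithm should find it. They prove that the usual condition for the first also gives the second. They regard this as a reason to design fast algorithms that aim directly at the $\ell^0$ norm, such as SL0~\cite{MBJ09}, instead of going through the $\ell^1$ norm. This leaves two questions:
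\begin{enumerate}
\item {\bf Threshold:} How stable does a sparse representation have to be before some fast algorithm is guaranteed to find it?
\item {\bf Price of speed:} When it can be found, how much more must a fast algorithm amplify the noise than an exhaustive search?
\end{enumerate}

We answer both under a standard complexity assumption, with stability measured as in~\cite{BJ10}. Section~\ref{sec:problem} reviews what is known and describes our contribution. The main theorems are stated in Section~\ref{sec:main}, and the hard dictionaries are constructed in Section~\ref{sec:hard}. Section~\ref{sec:noise} treats the second question.

\section{Problem statement}\label{sec:problem}
\subsection{Uniqueness and stability?}
Let $\sm{\ell}$ be the smallest singular value of any $\ell$ atoms:
\begin{equation}
\sm{\ell}\triangleq\min\{\nt{\Ab\zb}:\ \nt{\zb}=1,\ \nz{\zb}\le\ell\}\in[0,1].
\end{equation}
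Let $\spark(\Ab)$ be the size of a smallest linearly dependent set of atoms. The uniqueness condition $k<\frac12\spark(\Ab)$ of~\cite{DE03,GN03} says exactly that $\sm{2k}>0$. Following~\cite{DET06}, consider
\begin{align*}
(P_{0,\delta}):&\quad \min\nz{\sbb}\quad\mbox{s.t.}\quad\nt{\xb-\Ab\sbb}\le\delta,\\
(P_{1,\delta}):&\quad \min\no{\sbb}\quad\mbox{s.t.}\quad\nt{\xb-\Ab\sbb}\le\delta.
\end{align*}

\medskip
\begin{theorem}[Stability of $P_{0,\delta}$~\cite{BJ10}]\label{th:BJ}\em
If $\sm{2k}>0$ and $\delta\ge\eps$, every solution $\hsbb$ of $P_{0,\delta}$ satisfies
\begin{equation}
\nt{\hsbb-\sbb_0}\le(\delta+\eps)/\sm{2k}.
\end{equation}
\end{theorem}
\medskip

Solving $P_{0,\delta}$ directly means examining about $\binom mk$ supports.

\subsection{Practical algorithm?}
The convex problem $P_{1,\delta}$ is stable when $k<(1+M^{-1})/4$, where $M$ is the largest correlation between two atoms~\cite{DET06}. It is also stable when the restricted isometry constant of order $2k$ is below $1/\sqrt2$, and this value is sharp for $\ell^1$ minimization~\cite{CZ14}. Both conditions control the largest singular values of the submatrices as well as the smallest. (The second condition is different from ours, although the same number appears.)

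Lower bounds alone are also known to be useful. Using Maurey's sampling argument, Lecu\'e and Mendelson~\cite{LM17} showed that $\ell^1$ minimization is exact for $k$ up to about $\frac14\ell(\sm{\ell})^2$. A closely related inequality is due to Oliveira~\cite{Ol16}. None of these results says whether another algorithm could do better.

\subsection{Computational limits?}
Sparse approximation is NP-hard for general dictionaries~\cite{Na95}, and it is hard to approximate~\cite{ABSS97,FKT15}. Closer to our question are results that take conditioning into account. Zhang, Wainwright and Jordan~\cite{ZWJ14} obtain a gap between polynomial-time and exhaustive methods in noisy regression, governed by a small restricted eigenvalue. Gupte, Vafa and Vaikuntanathan~\cite{GVV24} derive the hardness of sparse regression from lattice problems. Lin, Mirrokni and Woodruff~\cite{LMW26} prove a condition-number barrier for sparse least squares under a small-set expansion hypothesis. To our knowledge, it was not known whether noiseless recovery is hard when $\sm{2k}$ is bounded below by a constant.

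We use the {\em randomized Exponential Time Hypothesis} (rETH). It states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ variables in time $O(2^{cN})$. We need it in the following form.

\medskip
\begin{theorem}[\cite{IPZ01,CIKP08}]\label{th:usat}\em
Assume rETH. No randomized algorithm, given a 3-CNF formula with $N$ occurrences of literals and exactly one satisfying assignment, finds that assignment in time $2^{o(N)}$ with probability at least $1/2$.
\end{theorem}
\medskip

Indeed, by the sparsification lemma of~\cite{IPZ01}, such an algorithm would solve Unique 3-SAT in time subexponential in the number of variables. By~\cite{CIKP08}, the same would then hold for 3-SAT.

\subsection{Our contribution}
For $\ell=tk$, with $t\ge2$ a fixed integer, we show that under rETH the boundary of efficient recovery is
\begin{equation}\label{eq:boundary}
k=\ell\,\big(\sm{\ell}\big)^2 .
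\end{equation}
For smaller $k$, the problem $P_{1,\delta}$ is stable. This is a refinement of~\cite{LM17,Ol16} which removes the factor $\frac14$. Our main contribution is the converse: if the lower bound on $\sm{\ell}$ is weakened by any constant, then every efficient algorithm fails on some dictionary, even for $\eps=0$. We also find the best possible noise amplification on the tractable side.

The converse needs a dictionary that hides an {\em exact} sparse representation of a known signal, while {\em all} of its submatrices of the relevant size are as well conditioned as (\ref{eq:boundary}) permits. Our atoms describe the restrictions of a polynomial in three variables to planes, taken with high multiplicity. To control correlations between atoms of different planes, we use the near-transitivity argument of Raz and Safra~\cite{RS97}. To control correlations between atoms of the same plane, we use the Wronskian argument behind the subspace designs of Guruswami and Kopparty~\cite{GK16}.

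\section{The main theorems}\label{sec:main}
We use two conventions:
\begin{itemize}
\item For $\ell\ge2k$ and $k/\ell<\sigma^2\le1$, we write
\begin{equation}\label{eq:gamma}
\gamma\triangleq\sqrt{\frac{\ell\sigma^2-k}{\ell-k}}.
\end{equation}
For $\ell=2k$, this is $\sqrt{2\sigma^2-1}$.
\item Algorithms may be randomized, and their inputs are rational. An algorithm is {\em efficient} if it runs in time $2^{O((\log\Lambda)^{1+1/400})}$ on inputs of $\Lambda$ bits. Every polynomial-time algorithm is efficient.
\end{itemize}

\medskip
\begin{theorem}[Above the threshold]\label{th:easy}\em
In the model (\ref{eq:model}), let $\ell\ge2k$ and $\sm{\ell}\ge\sigma$, where $k/\ell<\sigma^2\le k/(k+1)$.
\begin{enumerate}
\item[(a)] If $\delta\ge\eps$, every solution $\hsbb$ of $P_{1,\delta}$ satisfies
\begin{equation}
\nt{\hsbb-\sbb_0}\le(\delta+\eps)/\gamma .
\end{equation}
\item[(b)] Every minimizer $\hsbb$ of $\nt{\xb-\Ab\sbb}$ subject to $\no{\sbb}\le\no{\sbb_0}$ satisfies $\nt{\hsbb-\sbb_0}\le\eps/\gamma$.
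\end{enumerate}
\end{theorem}
\medskip

\begin{theorem}[Below the threshold]\label{th:hard}\em
Assume rETH. Fix an integer $t\ge2$ and constants $0<\sigma<1/\sqrt t$ and $\theta<1$. There is no efficient algorithm with the following property. Given $k$, any dictionary $\Ab$ with $\sm{tk}\ge\sigma$, and any noiseless signal $\xb=\Ab\sbb_0$ with $\sbb_0\in\{0,1\}^m$ and $\nz{\sbb_0}=k$, it returns with probability at least $2/3$ a vector $\hsbb$ such that
\begin{equation}
\nt{\hsbb-\sbb_0}\le\theta\,\nt{\sbb_0}.
\end{equation}
\end{theorem}
\medskip

{\bf Remark 1.\ } In Theorem~\ref{th:easy}, $\sigma$ is only a lower bound on $\sm{\ell}$, so the restriction $\sigma^2\le k/(k+1)$ excludes no dictionary when $k\ge2$. In particular, if $\sm{2k}\ge0.71$, a linear program recovers every noiseless $k$-sparse representation.

\medskip
{\bf Remark 2.\ } If we only know that $\sm{2k}\ge0.70$, Theorem~\ref{th:BJ} still bounds the error of $P_{0,\delta}$ by $1.43(\delta+\eps)$. Yet, under rETH, no efficient algorithm can guarantee an estimate appreciably better than $\hsbb={\bf 0}$. This applies to SL0, greedy pursuits and reweighted methods, whenever they are run for polynomial time. Taking $t$ large shows that the hardness persists when $k$ is below any fixed fraction of $\spark(\Ab)$.

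\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:easy}]
Let $\hb=\hsbb-\sbb_0$. In case (a), $\nt{\Ab\hb}\le\delta+\eps$. In case (b), $\Ab\hsbb$ is the projection of $\xb$ onto a convex set containing $\Ab\sbb_0$, so $\nt{\Ab\hb}\le\eps$. It is therefore enough to show that $\nt{\Ab\hb}\ge\gamma\nt{\hb}$.

Write $\hb=\hb_1+\hb_2$, where $\hb_1$ is the restriction of $\hb$ to the support of $\sbb_0$. In both cases $\no{\hsbb}\le\no{\sbb_0}$, which gives
\begin{equation}\label{eq:cone}
b\triangleq\no{\hb_2}\le\no{\hb_1}\le\sqrt k\,\nt{\hb_1}.
\end{equation}
Consider the random vector that, with probability $|h_{2,j}|/b$, has the single non-zero entry $b\,\mathrm{sign}(h_{2,j})$ in position $j$. Its mean is $\hb_2$. Let $\ub$ be the average of $J=\ell-k$ independent copies of it, with $\ub={\bf 0}$ if $b=0$. Since the atoms have unit norm,
\begin{align*}
\EE\nt{\Ab(\hb_1+\ub)}^2&\le\nt{\Ab\hb}^2+b^2/J,\\
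\EE\nt{\hb_1+\ub}^2&=\nt{\hb}^2+(b^2-\nt{\hb_2}^2)/J.
\end{align*}
The vector $\hb_1+\ub$ has at most $\ell$ non-zero entries, so the first expectation is at least $\sigma^2$ times the second. With (\ref{eq:cone}), we get
\begin{align*}
\nt{\Ab\hb}^2\ge{}&\Big(\sigma^2-\frac{k(1-\sigma^2)}{J}\Big)\nt{\hb_1}^2\\
&+\Big(\sigma^2-\frac{\sigma^2}{J}\Big)\nt{\hb_2}^2 .
\end{align*}
The first coefficient equals $\gamma^2$. The second is at least as large, because $\sigma^2\le k(1-\sigma^2)$.
\end{IEEEproof}

\section{The hard dictionaries}\label{sec:hard}
Let $\varphi$ be a formula as in Theorem~\ref{th:usat}, and let $H$ be the least power of $2$ with $H^3\ge N$. We will turn $\varphi$ into a dictionary of size $2^{o(N)}$. Reductions of subexponential size are a familiar way of using the Exponential Time Hypothesis; see for example~\cite{AIM14}. We set
\begin{equation}\label{eq:param}
\rho=\lfloor H^{1/100}\rfloor,\quad k=\rho^{20}+1,\quad r=9H,\quad d=\lceil r/\rho\rceil,
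\end{equation}
and we choose a prime $p$ with $r<p\le2r$. We assume that $H$ is large, and asymptotic notation refers to $H\to\infty$. In particular, $k<p$ and $\rho k\le d/2$.

\subsection{From a formula to polynomial identities}
The first step uses routing networks and vanishing on a grid, as in~\cite{PS94,BS08}. We give the details because the solution has to remain unique.

Polynomials are in $X=(X_1,X_2,X_3)$ over $\FF_p$. Let $E$ consist of $0$ and of the vectors whose only non-zero coordinate is $\pm2^j$, with $2^j<H$. Then $|E|=O(\log H)$. Let $\cP$ be the space of tuples $P=(P_1,\dots,P_c)$ of polynomials of total degree at most $r$.

\medskip
\begin{lemma}\label{lem:arith}\em
For some $c=O(\log H)$, one can construct in polynomial time a system of conditions on $P\in\cP$ of two kinds:
\begin{itemize}
\item degree conditions $\deg_{X_a}P_j<H$, for certain pairs $(j,a)$;
\item identities $\Psi_i(P)=0$, where $\Psi_i(P)$ is a polynomial expression in $X$ and the translates $P_j(X+e)$, $e\in E$, whose total degree in $X$ is at most $3r$ for every $P\in\cP$.
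\end{itemize}
The system has exactly one solution $P^*$, and the satisfying assignment of $\varphi$ can be read from $P^*$.
\end{lemma}
\medskip

\begin{IEEEproof}
Place the occurrences of literals at distinct points of the grid $\{0,\dots,H-1\}^3$, and let $\chi$ be the indicator of the occupied points. Let $b$ be the value that makes the literal true at an occupied point, and $0$ elsewhere. Let the permutation $\pi_1$ cycle through the occurrences of each variable, and let $\pi_2$ cycle through the literals of each clause. Both fix the unoccupied points. Put $\pi_3=\pi_2^2$. The satisfying assignments correspond bijectively to the functions $u$ from the grid to $\FF_p$ such that, with $u_j=u\circ\pi_j$,
\begin{gather*}
u(u-\chi)=0,\qquad u_1-u=0,\\
(u-b)(u_2-b\circ\pi_2)(u_3-b\circ\pi_3)=0 .
\end{gather*}

By Bene\v{s}'s theorem~\cite{Be65}, every permutation of $\{0,1\}^g$ is a product of $2g-1$ permutations, each of which alters only one fixed bit. Hence each $\pi_j$ is a product of $O(\log H)$ permutations $\pi$ of the grid with $\pi(X)-X\in E$. We introduce one unknown function for each partial product. A relation $u''=u'\circ\pi$ then reads
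\[
u''(X)-\sum_{e\in E}\chi_e(X)\,u'(X+e)=0,
\]
where $\chi_e$ is the indicator of $\pi(X)=X+e$. Values outside the grid have coefficient zero here. We now have $O(\log H)$ equations in $O(\log H)$ unknown functions, with exactly one solution.

Replace each known or unknown function by its unique interpolant of degree less than $H$ in each variable. The left side of each equation becomes a polynomial $\Phi$ of total degree at most $r$, which has to vanish on the grid. Put $Z(Y)=\prod_{j=0}^{H-1}(Y-j)$, and divide $\Phi$ successively by $Z(X_1)$, $Z(X_2)$ and $Z(X_3)$. This shows that $\Phi$ vanishes on the grid if and only if
\[
\Phi-\sum_{a=1}^3Z(X_a)\,Q_a=0
\]
for polynomials $Q_a$ of total degree at most $r$ with $\deg_{X_{a'}}Q_a<H$ for all $a'<a$. The $Q_a$ are unique, by the uniqueness of division. We take these equations as the identities, and we let $P$ consist of the unknown interpolants and of all the $Q_a$.
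\end{IEEEproof}

\subsection{Labels}
We call the numbers $1,\dots,k$ {\em sites}. To each site $v$ we attach an affine polynomial $L_v$ and the list
\[
\cL_v=\{L_v(X-e):e\in E\}\cup\{X_1-v,\ X_2-v\}.
\]
We require the following general position property.

\smallskip
\noindent{\bf (G)} For distinct sites $v,w,w',w''$ and every $L\in\cL_v$, the linear parts of $L,L_w,L_{w'}$ are independent, and $L,L_w,L_{w'},L_{w''}$ have no common zero.
\smallskip

Each requirement follows from the non-vanishing of a determinant, which is a non-zero polynomial of degree at most $4$ in the coefficients of the $L_v$. Uniformly random coefficients therefore violate (G) with probability $O(k^4|E|/p)=o(1)$. We assume from now on that (G) holds.

Parentheses denote ideals, and a tuple belongs to an ideal if all of its components do. For $v\ne w$, define subspaces of $\cP$ by
\begin{align*}
I_v&=\{P:\ P\in(L^d)\mbox{ for all }L\in\cL_v\},\\
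J_{vw}&=\{P:\ P\in(L^d,L_w^d)\mbox{ for all }L\in\cL_v\},\\
I_{vw}&=J_{vw}\cap J_{wv}.
\end{align*}
Since $L_v\in\cL_v$, the space $I_{vw}$ contains $I_v$ and $I_w$.

A {\em label} at $v$ is a class $P+I_v$, where $P$ satisfies the degree conditions and every $\Psi_i(P)$ is divisible by $L_v^d$. This divisibility depends only on the class, because $\cL_v$ contains the translates of $L_v$. Two labels are {\em compatible} if they are at different sites $v,w$ and have the same image in $\cP/I_{vw}$. The $k$ labels $P^*+I_v$ are called {\em true}. They are pairwise compatible.

The dimension of $\cP/I_v$ is at most $c\,|\cL_v|\,d\,(r+1)^2$. The degree conditions define a subspace of $\cP$, so we can enumerate its image in $\cP/I_v$ and test each class. The number of labels and the time needed to list them are thus at most
\begin{equation}\label{eq:size}
2^{O(H^3\log^3H/\rho)}.
\end{equation}

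\medskip
\begin{lemma}\label{lem:alg}\em
\begin{enumerate}
\item[(a)] Let $U$ be a subspace of $\cP/I_v$ with $\dim U\le d/2$. Then $U$ contains a non-zero element of $J_{vw}/I_v$ for at most $2\rho\dim U$ sites $w\ne v$.
\item[(b)] If two distinct labels are not compatible, at most $2\rho$ sites carry a label compatible with both.
\item[(c)] Any $3\rho+1$ pairwise compatible labels are all true.
\end{enumerate}
\end{lemma}
\medskip

\begin{IEEEproof}
(a) For each $L\in\cL_v$, fix affine coordinates $(L,Y_1,Y_2)$ and expand $P_j=\sum_iL^ig_{j,L,i}(Y)$. The class of $P$ is described by the polynomials $g_{j,L,i}$ with $i<d$. Order the triples $\lambda=(j,L,i)$ lexicographically. Let $U_\lambda$ be the space of the coefficients $g_\lambda$ of those elements of $U$ whose earlier coefficients all vanish. Then $\sum_\lambda\dim U_\lambda=\dim U$.

Suppose that a non-zero class $P+I_v\in U$ lies in $J_{vw}/I_v$, and let $\lambda=(j,L,i)$ index its first non-zero coefficient. We have $P_j\equiv L_w^dF$ modulo $L^d$ for some $F$. Since $L^i$ divides $P_j$, it divides $F$. Hence $g_\lambda\in U_\lambda$ is a non-zero multiple of $\bar L_w^d$, where $\bar L_w$ is the restriction of $L_w$ to the plane $L=0$. By (G), the $\bar L_w$ are non-constant and pairwise coprime. It remains to show that, for a fixed $\lambda$, the space $U_\lambda$ contains such a multiple for at most $2\rho\dim U_\lambda$ sites $w$.

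Let ${\bf g}=(g_1,\dots,g_u)$ be a basis of $U_\lambda$. Let $W_j$ be the span, over the field $\FF_p(Y)$, of the partial derivatives of ${\bf g}$ of order at most $j$. If $W_j=W_{j+1}$, differentiating the linear relations shows that all later spaces equal $W_j$. Moreover $\dim W_r=u$: as $p>r$, the values of the derivatives at $Y=0$ span $\FF_p^u$. Since $\dim W_0=1$, it follows that $\dim W_{u-1}=u$.

Thus some $u$ derivatives of ${\bf g}$, of order less than $u$, have a non-zero determinant, of degree at most $ur$. A change of basis of $U_\lambda$ only rescales this determinant. It is therefore divisible by $\bar L_w^{d-u}$ for each site $w$ in question. The number of these sites is at most $ur/(d-u)\le2\rho u$.

(b) If the two labels are at the same site, apply (a) to the span of their difference. Otherwise, let them be at sites $v\ne w$. After exchanging $v$ and $w$ if necessary, some component $g$ of the difference of their representatives lies outside $(L^d,L_w^d)$, for some $L\in\cL_v$. Expand $g$ in affine coordinates $(L,L_w,Y)$. Among the coefficients of $L^iL_w^{i'}$ with $i,i'<d$, let $g_0(Y)$ be the lexicographically first non-zero one.

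If a label at $w'$ is compatible with both labels, then $g\equiv L_{w'}^dF$ modulo $(L^d,L_w^d)$ for some $F$. Comparing first non-zero coefficients shows that $g_0$ is divisible by the $d$th power of the restriction of $L_{w'}$ to the line $L=L_w=0$. By (G), these restrictions are non-constant and have distinct roots. So there are at most $r/d\le\rho$ such sites $w'$.

(c) Let $V$ be the set of the $3\rho+1$ sites. Let $P^v$ be a representative of the label at $v$ that satisfies the degree conditions. We first construct $P\in\cP$ with $P\equiv P^v$ modulo $L_v^d$ for all $v\in V$, one site at a time.

Suppose that $P$ works for the sites in $V'$, and let $v$ be a new site. Each component $g$ of $P^v-P$ lies in $(L_v^d,L_w^d)$ for every $w\in V'$. Fix one such $w$. In suitable affine coordinates this ideal is generated by monomials, so $g\equiv L_w^dg'$ modulo $L_v^d$, with $\deg(L_w^dg')\le\deg g$. For any other $w'\in V'$, the coordinates $(L_v,L_{w'},L_w)$ show that $g'\in(L_v^d,L_{w'}^d)$. By repetition, $g$ is congruent modulo $L_v^d$ to a multiple of $\prod_{w\in V'}L_w^d$ of degree at most $r$. Adding this multiple to the corresponding component of $P$ completes the step.

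Now $P^v-P=(P^v-P^w)+(P^w-P)$ lies in $J_{vw}$ for the $3\rho$ sites $w\in V\setminus\{v\}$. By (a), $P^v-P\in I_v$. Hence $\Psi_i(P)$ is divisible by $\prod_{v\in V}L_v^d$, whose degree exceeds $3r$, and so $\Psi_i(P)=0$.

Finally, consider a degree condition $(j,a)$, and choose $a'\in\{1,2\}$ different from $a$. For $i\ge H$, the coefficient of $X_a^i$ in $P_j$ is divisible by $(X_{a'}-v)^d$ for every $v\in V$, because the same coefficient of $P_j^v$ is zero. It therefore vanishes. Thus $P$ solves the system of Lemma~\ref{lem:arith}, and $P=P^*$.
\end{IEEEproof}

\subsection{The smallest singular values}
Put $D=k-1=\rho^{20}$. We define a matrix $\Bb$ with one column for each label. Its rows are indexed by a pair of sites $\{v,w\}$ together with an element of $\cP/I_{vw}$. The column of a label at $v$ has one non-zero entry for each $w\ne v$, in the row given by its image in $\cP/I_{vw}$. This entry is $D^{-1/2}$ if $v<w$ and $-D^{-1/2}$ if $v>w$. Zero rows are omitted. Encoding the consistency of labels by linear equations goes back to~\cite{ABSS97}.

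The columns of $\Bb$ have unit norm. Let $\sbb_0$ be the indicator vector of the true labels. Their entries cancel in pairs, so
\begin{equation}\label{eq:kernel}
\Bb\sbb_0={\bf 0}.
\end{equation}
The next lemma says that $\Bb$ hardly contracts a sparse vector, except through its correlation with $\sbb_0$.

\medskip
\begin{lemma}\label{lem:spec}\em
For every $\zb$ with $\nz{\zb}\le\rho k$,
\begin{equation}
\nt{\Bb\zb}^2\ge\big(1-O(\rho^{-3/4})\big)\nt{\zb}^2-\frac{(\sbb_0^T\zb)^2}{D}.
\end{equation}
\end{lemma}
\medskip

\begin{IEEEproof}
We keep only the $\tau\le2\rho D$ labels in the support of $\zb$. A label {\em uses} the rows in which its column is non-zero. Put $\mu=\rho^4$. A row is {\em light} if at most $\mu$ of these labels use it, and {\em heavy} otherwise. Deleting rows can only decrease $\nt{\Bb\zb}$, so we delete the heavy ones. Let $\Gb$ be the $\tau\times\tau$ Gram matrix of what remains.

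Let $\Gb_0$ have unit diagonal, entries $-1/D$ between distinct true labels, and zeros elsewhere. Then $\zb^T\Gb_0\zb\ge\nt{\zb}^2-(\sbb_0^T\zb)^2/D$. It suffices to show that the spectral norm of $\Gb-\Gb_0$ is $O(\rho^{-3/4})$. We split this matrix into four parts.

{\em 1) The diagonal.} By Lemma~\ref{lem:alg}(a), two labels share at most $2\rho$ rows. A label therefore uses at most $2\rho\tau/\mu\le4D/\rho^2$ heavy rows. The diagonal part has norm at most $4/\rho^2$.

{\em 2) Two true labels.} The entry is zero unless their common row is heavy, in which case it is $1/D$. The squared Frobenius norm of this part is at most $k(4D/\rho^2)/D^2\le8/\rho^2$.

{\em 3) Two labels at the same site.} Fix a site $v$ with $\tau_v$ labels. For $w\ne v$, join two of these labels if they share a light row of the pair $\{v,w\}$. This graph is a disjoint union of cliques of size at most $\mu$. If $\nu_w$ is the size of its largest matching, it has at most $\mu\nu_w$ edges.

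Select each label at $v$ independently with probability $\tau^{-1/2}$, and let $U\subseteq\cP/I_v$ be the span of the selected labels. We always have $\dim U\le\rho k\le d/2$. Both ends of some edge of the matching are selected with probability
\[
1-(1-1/\tau)^{\nu_w}\ge\nu_w/(2\tau),
\]
and their difference is then a non-zero element of $U$ in $J_{vw}/I_v$. Taking expectations in Lemma~\ref{lem:alg}(a) gives
\[
\sum_{w\ne v}\frac{\nu_w}{2\tau}\le2\rho\,\tau_v\,\tau^{-1/2}.
\]
Summing over $v$, at most $4\rho\mu\tau^{3/2}$ pairs of labels at a common site share a light row. Each entry is at most $2\rho/D$. The squared Frobenius norm of this part is thus at most
\[
32\rho^3\mu\,\tau^{3/2}/D^2=O(\rho^{-3/2}).
\]

{\em 4) Two labels at different sites, not both true.} Call two labels {\em neighbors} if they are at different sites and share a light row. Neighbors are compatible, and a label has at most $\mu$ neighbors at any one site. By Lemma~\ref{lem:alg}(b), an incompatible pair of distinct labels has at most $2\rho\mu$ common neighbors.

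Let $a$ be a label that is not true, with $n_a$ neighbors, among which there are $e_a$ incompatible pairs. By Lemma~\ref{lem:alg}(c), no $3\rho$ of these neighbors are pairwise compatible. Tur\'an's theorem then gives $n_a^2\le3\rho(2e_a+n_a)$. Summing over such $a$,
\[
\sum_an_a^2\le3\rho\,(2\rho\mu\tau^2+\tau^2)\le9\rho^2\mu\tau^2 .
\]
By the Cauchy--Schwarz inequality, $\sum_an_a\le3\rho\sqrt\mu\,\tau^{3/2}$. The non-zero entries of this part equal $-1/D$, so its squared Frobenius norm is at most
\[
6\rho\sqrt\mu\,\tau^{3/2}/D^2=O(\rho^{-11/2}).
\]
Adding the four norms proves the lemma.
\end{IEEEproof}

\subsection{The dictionary and the signal}
By (\ref{eq:kernel}), the true labels are dependent as columns of $\Bb$. A row of ones removes this dependence while keeping the signal known. We also add a block that will only be needed in Section~\ref{sec:noise}.

Fix rational numbers $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$. Put $\omega=2\rho/(\rho^2+1)$ and $\omega'=(\rho^2-1)/(\rho^2+1)$, and define
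\begin{equation}\label{eq:dict}
\Ab_0=\begin{bmatrix}\omega'\alpha\,\Bb\\ \omega'\beta\,\Ib\\ \omega\,\oneb^T\end{bmatrix},
\qquad
\xb=\begin{bmatrix}{\bf 0}\\ {\bf 0}\\ \omega k\end{bmatrix}.
\end{equation}
The matrix $\Ab_0$ is rational and has unit-norm columns.

To make it overcomplete, let $q$ be the least power of $4$ that exceeds both $2^H$ and the number of rows of $\Ab_0$. Let $\Ab_1$ be the $q^2\times q^3$ matrix whose columns are the normalized indicators of the graphs of the polynomials of degree at most $2$ over $\FF_q$~\cite{De07}. Its coherence is at most $2/q$. Our dictionary $\Ab$ is block diagonal with blocks $\Ab_0$ and $\Ab_1$, and we pad $\xb$ and $\sbb_0$ with zeros.

The pair $(\Ab,\xb)$ is computed from $\varphi$ without knowing $\sbb_0$. Its size and the time to compute it are bounded by (\ref{eq:size}). By (\ref{eq:kernel}),
\begin{equation}\label{eq:resid}
\nt{\xb-\Ab\sbb_0}\le\beta\sqrt k .
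\end{equation}

\medskip
\begin{lemma}\label{lem:sigma}\em
Uniformly for $2k\le\ell\le\rho k$, the dictionary $\Ab$ satisfies
\begin{equation}
\big(\sm{\ell}\big)^2\ge\beta^2+(1-\beta^2)\,k/\ell-o(1).
\end{equation}
\end{lemma}
\medskip

\begin{IEEEproof}
We may treat the two blocks separately. For $\Ab_1$, Gershgorin's theorem gives the bound $1-2\ell/q=1-o(1)$.

For $\Ab_0$, let $\zb$ be a unit vector with $\tau\le\ell$ non-zero entries, of which $j\le k$ are on true labels. If $|\oneb^T\zb|\ge\rho$, the last row alone gives $\nt{\Ab_0\zb}\ge\omega\rho\ge1$. Suppose now that $|\oneb^T\zb|<\rho$. On the support of $\zb$, the vector $\sbb_0-(j/\tau)\oneb$ has squared norm
\[
j(1-j/\tau)\le j(1-j/\ell)\le k(1-k/\ell),
\]
because $j\le k\le\ell/2$. Hence $|\sbb_0^T\zb|\le\sqrt{k(1-k/\ell)}+\rho$. As $\rho=o(\sqrt k)$, Lemma~\ref{lem:spec} gives $\nt{\Bb\zb}^2\ge k/\ell-o(1)$. It remains to note that $\nt{\Ab_0\zb}^2\ge\omega'^2(\alpha^2\nt{\Bb\zb}^2+\beta^2)$ and that $\omega'\to1$.
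\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:decode}\em
Assume rETH, and fix $\alpha$, $\beta$ and $\theta<1$. No efficient algorithm finds, with probability at least $2/3$ on each of the above instances with $H$ large, a vector $\hsbb$ with $\nt{\hsbb-\sbb_0}\le\theta\sqrt k$.
\end{lemma}
\medskip

\begin{IEEEproof}
We may assume that $\theta>0$. Given such an $\hsbb$, put $\eta=1-\theta^2$ and let $T$ be the set of labels $a$ with $\hat s_a\ge\eta/4$. Each label of $T$ that is not true contributes at least $\eta^2/16$ to the squared error, so $|T|=O(k)$. Each true label outside $T$ contributes at least $1-\eta/2$. The number of these is therefore at most
\[
k(1-\eta)/(1-\eta/2)\le k(1-\eta/2).
\]
So $T$ contains at least $\eta k/2\ge3\rho+1$ true labels.

Try each subset of $T$ of size $3\rho+1$. There are $2^{O(\rho\log k)}$ of them. For each, use linear algebra to look for a $P\in\cP$ that represents all of its labels, read an assignment from $P$, and test it on $\varphi$. If the labels are true, then $P-P^*$ is divisible by $3\rho+1$ of the polynomials $L_v^d$, so $P=P^*$ and the test succeeds.

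By (\ref{eq:param}) and (\ref{eq:size}), the input length satisfies $\log\Lambda=O(H^{2.99}\log^3H)$. Since $2.99\cdot(1+1/400)<3$, the whole procedure takes time $2^{o(H^3)}=2^{o(N)}$. It finds the satisfying assignment with probability at least $2/3-o(1)$, which contradicts Theorem~\ref{th:usat}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:hard}]
Take $\alpha=1$ and $\beta=0$. Then $\xb=\Ab\sbb_0$, by (\ref{eq:resid}). For large $H$, Lemma~\ref{lem:sigma} gives $(\sm{tk})^2\ge1/t-o(1)\ge\sigma^2$. An algorithm as in the theorem would therefore contradict Lemma~\ref{lem:decode}.
\end{IEEEproof}

\medskip
{\bf Remark.\ } To exclude only polynomial time, the same proof works with $\rho=\lceil\log^4H\rceil$. Since $m\ge2^H$, the hard instances then have $k\le(\log\log m)^{O(1)}$. The condition number of any $tk$ atoms is at most $\sqrt{tk}/\sigma$, so it obeys a bound of the same form. We do not obtain a constant bound on it. Theorem~\ref{th:hard} therefore makes no claim about thresholds for two-sided conditions such as the restricted isometry property.

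\section{The optimal noise amplification}\label{sec:noise}
The bound of Theorem~\ref{th:easy} diverges as $\sigma$ approaches the threshold, while that of Theorem~\ref{th:BJ} does not. We now show that this difference cannot be removed by a better efficient algorithm.

\medskip
\begin{theorem}[The price of speed]\label{th:noise}\em
Assume rETH. Fix an integer $t\ge2$ and constants $1/\sqrt t<\sigma<1$ and $\theta<1$. Let $\gamma$ be given by (\ref{eq:gamma}) with $\ell=tk$, that is, $\gamma^2=(t\sigma^2-1)/(t-1)$. No efficient algorithm achieves
\begin{equation}
\nt{\hsbb-\sbb_0}\le\theta\,\eps/\gamma
\end{equation}
with probability at least $2/3$ on all instances of (\ref{eq:model}) with $\sm{tk}\ge\sigma$. This holds even if the algorithm is given $k$, $\eps$ and $\no{\sbb_0}$.
\end{theorem}
\medskip

\begin{IEEEproof}
We have $0<\gamma<1$. Rational points are dense on the unit circle, so we can choose $\alpha$ and $\beta$ with $\beta>\gamma$ and $\theta\beta/\gamma<1$. Since $\sigma^2=\gamma^2+(1-\gamma^2)/t$, Lemma~\ref{lem:sigma} gives $\sm{tk}\ge\sigma$ for large $H$.

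By (\ref{eq:resid}), the model (\ref{eq:model}) holds with
\[
\eps=\beta(\rho^{10}+1)=(1+o(1))\,\beta\sqrt k .
\]
Both $\eps$ and $\no{\sbb_0}=k$ are known from the construction. The algorithm would have an error of at most $(\theta\beta/\gamma+o(1))\sqrt k$, which contradicts Lemma~\ref{lem:decode}.
\end{IEEEproof}

\medskip
{\bf Remark.\ } For fixed $\sigma<1$, the condition $\sigma^2\le k/(k+1)$ holds for all large $k$. Theorem~\ref{th:easy}(b) then attains the constant $1/\gamma$, which is therefore optimal under rETH. If $\no{\sbb_0}$ is unknown, $P_{1,\delta}$ with $\delta=\eps$ is within a factor of two of this optimum. Both problems are convex, and can be solved to any prescribed accuracy in polynomial time.

\section{Conclusion}
The singular value $\sm{2k}$ gives uniqueness and stability as soon as it is positive. We showed that it also gives a practical algorithm once it exceeds $1/\sqrt2$, and that, under rETH, no smaller constant is enough. The whole uniqueness range is therefore out of reach for fast algorithms that must work on every dictionary. Measured by $\sm{tk}$, $\ell^1$ minimization already has the best threshold and, up to a factor of two, the best noise amplification. These are worst-case statements, and they leave room for methods such as SL0 on particular dictionaries or on typical signals. It remains open whether the problem below the threshold is NP-hard. Our construction also leaves open whether it stays hard when the largest singular values of the submatrices are bounded by a constant.

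\begin{thebibliography}{99}

\bibitem{BJ10}
M.~Babaie-Zadeh and C.~Jutten, ``On the stable recovery of the sparsest overcomplete representations in presence of noise,'' {\em IEEE Trans. Signal Process.}, vol.~58, no.~10, 2010; arXiv:1006.0304.

\bibitem{MBJ09}
H.~Mohimani, M.~Babaie-Zadeh, and C.~Jutten, ``A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm,'' {\em IEEE Trans. Signal Process.}, vol.~57, no.~1, pp.~289--301, 2009.

\bibitem{DE03}
D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' {\em Proc. Nat. Acad. Sci.}, vol.~100, no.~5, pp.~2197--2202, 2003.

\bibitem{GN03}
R.~Gribonval and M.~Nielsen, ``Sparse representations in unions of bases,'' {\em IEEE Trans. Inf. Theory}, vol.~49, no.~12, pp.~3320--3325, 2003.

\bibitem{DET06}
D.~L. Donoho, M.~Elad, and V.~Temlyakov, ``Stable recovery of sparse overcomplete representations in the presence of noise,'' {\em IEEE Trans. Inf. Theory}, vol.~52, no.~1, pp.~6--18, 2006.

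\bibitem{CZ14}
T.~T. Cai and A.~Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' {\em IEEE Trans. Inf. Theory}, vol.~60, no.~1, pp.~122--132, 2014.

\bibitem{LM17}
G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak moment assumptions,'' {\em J. Eur. Math. Soc.}, vol.~19, no.~3, pp.~881--904, 2017.

\bibitem{Ol16}
R.~I. Oliveira, ``The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties,'' arXiv:1312.2903, 2013.

\bibitem{Na95}
B.~K. Natarajan, ``Sparse approximate solutions to linear systems,'' {\em SIAM J. Comput.}, vol.~24, no.~2, pp.~227--234, 1995.

\bibitem{ABSS97}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, ``The hardness of approximate optima in lattices, codes, and systems of linear equations,'' {\em J. Comput. Syst. Sci.}, vol.~54, no.~2, pp.~317--331, 1997.

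\bibitem{FKT15}
D.~Foster, H.~Karloff, and J.~Thaler, ``Variable selection is hard,'' in {\em Proc. COLT}, 2015.

\bibitem{ZWJ14}
Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan, ``Lower bounds on the performance of polynomial-time algorithms for sparse linear regression,'' in {\em Proc. COLT}, 2014.

\bibitem{GVV24}
A.~Gupte, N.~Vafa, and V.~Vaikuntanathan, ``Sparse linear regression and lattice problems,'' in {\em Proc. TCC}, 2024.

\bibitem{LMW26}
H.~Lin, V.~Mirrokni, and D.~P. Woodruff, ``The condition-number barrier in sparse least squares,'' arXiv:2608.02588, 2026.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' {\em J. Comput. Syst. Sci.}, vol.~63, no.~4, pp.~512--530, 2001.

\bibitem{CIKP08}
C.~Calabro, R.~Impagliazzo, V.~Kabanets, and R.~Paturi, ``The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs,'' {\em J. Comput. Syst. Sci.}, vol.~74, no.~3, pp.~386--393, 2008.

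\bibitem{RS97}
R.~Raz and S.~Safra, ``A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP,'' in {\em Proc. STOC}, 1997, pp.~475--484.

\bibitem{GK16}
V.~Guruswami and S.~Kopparty, ``Explicit subspace designs,'' {\em Combinatorica}, vol.~36, no.~2, pp.~161--185, 2016.

\bibitem{AIM14}
S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz, ``AM with multiple Merlins,'' in {\em Proc. IEEE Conf. Computational Complexity}, 2014.

\bibitem{PS94}
A.~Polishchuk and D.~A. Spielman, ``Nearly-linear size holographic proofs,'' in {\em Proc. STOC}, 1994, pp.~194--203.

\bibitem{BS08}
E.~Ben-Sasson and M.~Sudan, ``Short PCPs with polylog query complexity,'' {\em SIAM J. Comput.}, vol.~38, no.~2, pp.~551--607, 2008.

\bibitem{Be65}
V.~E. Bene\v{s}, {\em Mathematical Theory of Connecting Networks and Telephone Traffic}. New York: Academic Press, 1965.

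\bibitem{De07}
R.~A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' {\em J. Complexity}, vol.~23, pp.~918--925, 2007.

\end{thebibliography}

\end{document}
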